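\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\W{\mathcal{W}}
\def\eps{\varepsilon}

\begin{document}

\title{When does steepest descent find the optimal input flow of a nonlinear supply chain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine when a descent method based on generalized tangent vectors finds the input flow which best tracks a desired outflow. The supply chain is initially empty and its processors have concave fluxes, whose combined effect is genuinely nonlinear. The horizon exceeds the travel time of waves and the tracking weight vanishes at the final time. Inputs are kept below the bottleneck capacity, which does not change the optimal cost.\newline
An explicit inequality on the fluxes is shown to be necessary and sufficient for every local minimum to be global, for all Lipschitz weights and all Lipschitz demands in a given range. For necessity, the total variation bound must allow one jump to full capacity. Under this inequality, a steepest descent which shifts discontinuities, splits them and changes levels converges to the optimal cost from every piecewise constant control, with no assumption on shocks or on the attainability of the demand. After $\theta$ steps the error is $O(\theta^{-1/3})$, and $O(\theta^{-1})$ if no total variation bound is imposed. When the inequality fails, the limit cost is still within an explicit factor of the optimal one.
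\end{abstract}

\section{Introduction}
\label{intro}

Fluid models describe a production line through the density of parts, and so turn production planning into a control problem for differential equations; see the monograph \cite{DGHP}. In the model of G\"ottlich, Herty and Klar \cite{GHK,HKP}, each processor carries a conservation law and is preceded by a queue. Its optimization has been approached by adjoint equations \cite{KGHK} and by mixed integer programs \cite{FGHKM,HFY}, which reduce to linear programs for suitable costs \cite{FGHKM}.

D'Apice, Manzo and Piccoli \cite{DMP12,DMP13} took the input flow as the control, with a cost measuring the queues and the quadratic distance from a desired outflow. In \cite{DMP13} they proposed a steepest descent which shifts in time the discontinuities of a piecewise constant input. The gradient is computed by the generalized tangent vectors of \cite{BM}. Their convergence theorem assumes that the discontinuity points converge, and bounds the gradient at the limit by the mesh size. It does not say whether the limit is an optimal control.

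This question is hardest when congestion slows the processors down, so that the fluxes are strictly concave. Then shocks form, the cost is neither convex nor differentiable, and many demands cannot be met. Much is known about such problems. The attainable profiles are described in \cite{AM}, and the data producing a given profile in \cite{CP}. A sensitivity and adjoint calculus is developed in \cite{Ul}. The alternating descent method of \cite{CPZ,LeZ} combines shifts with ordinary variations and performs well in experiments. For the Burgers equation the minimizers are characterized in \cite{LiZ}. For a general convex flux, the problem becomes a projection on a convex set if the error is measured on the characteristic speed rather than on the state \cite{AGG}. That a descent method may nevertheless stop at a local minimum is pointed out, in the Hamilton--Jacobi setting, in \cite[Remark 2]{EZ}. We know of no published criterion deciding whether this happens.

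Our purpose is to give such a criterion. Let $\mu$ be the smallest capacity, let $g(\lambda)$ be the number of parts in the chain at the steady flow $\lambda$, and set $H=1/g''$. We assume that the chain is initially empty, that $g''>0$, and that the horizon exceeds $g'(\mu)$. The tracking weight is Lipschitz and vanishes at the final time, and the demand is Lipschitz with values in $[0,\Psi]$. Inputs take values in $[0,\mu]$ and have total variation at most $C\in(0,+\infty]$. The criterion is
\begin{equation}
H'(b)-H'(a)\le \frac{H(a)}{a}+\frac{H(b)}{\Psi-b}
\qquad\text{for all } 0<a<b<\min\{\mu,\Psi\}.
\label{eq:cond}
\end{equation}
If (\ref{eq:cond}) holds, the gradient given by tangent vectors bounds the distance of the cost from its \emph{global} minimum. A steepest descent which shifts discontinuities, splits them and changes levels then converges to the optimal cost from any starting point, at a rate independent of the number of discontinuities and shocks. If (\ref{eq:cond}) fails and $C\ge\mu$, there are data with a local minimum which is not global, and the descent can be trapped. For example, for the flux $1-e^{-\rho}$ and demands up to $\mu$, the criterion holds exactly when $\mu\le4\sqrt3-6$.

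The idea can be described as follows. A control determines a monotone curve in the plane of release and exit times, and the effect of all shifts is encoded by one function on this curve. We integrate it by parts against a second function, built from an optimal outflow, which is monotone up to a Lipschitz term by the Oleinik inequality. Condition (\ref{eq:cond}) provides a change of variable in which both that inequality and the cost are convex. The change of variable appears only in the proof and is not used by the algorithm.

Section \ref{sec:mm} presents the model and the control problem. Section \ref{sec:lax} recalls the Lax formula and estimates the variation of the cost along tangent vectors. The algorithm is defined in Section \ref{sec:sd}. The error estimates and the necessity of (\ref{eq:cond}) are proved in Section \ref{sec:c}, and Section \ref{sec:ex} treats some standard fluxes.

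\section{An optimal control problem for nonlinear supply chains}
\label{sec:mm}

We use the model of \cite{GHK}, allowing nonlinear fluxes.

\begin{definition}
A supply chain is a sequence of processors $j=1,\dots,P$, each but the first preceded by a queue. Processor $j$ has a length $L_j$, a capacity $\mu_j$ and a concave increasing flux $f_j:[0,\rho_j^{max}]\to[0,\mu_j]$. The inverse $g_j=f_j^{-1}$ belongs to $C^3([0,\mu_j])$ and satisfies $g_j(0)=0$, $g_j'>0$.
\end{definition}

The densities $\rho_j$, taken in the entropy sense, and the queues $q_j$ solve
\begin{equation}
\left\{
\begin{array}{ll}
\partial_t\rho_j+\partial_xf_j(\rho_j)=0,\quad x\in[0,L_j], & j=1,\dots,P,\\
f_j(\rho_j(0,t))=f_{j,inc}(t), & j=1,\dots,P,\\
\dot q_j(t)=f_{j-1}(\rho_{j-1}(L_{j-1},t))-f_{j,inc}(t),\quad & j=2,\dots,P.
\end{array}\right.
\label{eq:model}
\end{equation}
Here $f_{1,inc}=u$ is the control. For $j\ge2$ we have $f_{j,inc}=\mu_j$ if $q_j>0$, and $f_{j,inc}=\min\{f_{j-1}(\rho_{j-1}(L_{j-1},t)),\mu_j\}$ if $q_j=0$. With $y(t)=f_P(\rho_P(L_P,t))$ the outflow, the cost of \cite{DMP13} is
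\begin{equation}
J(u)=\sum_{j=2}^P\int_0^T\alpha_1q_j\,dt+\int_0^T\alpha_2\,(y-\psi)^2\,dt\doteq J_1(u)+J_2(u).
\label{eq:cost}
\end{equation}
Set $\mu=\min_j\mu_j$ and define on $[0,\mu]$
\[
g=\sum_jL_jg_j,\qquad G=g',\qquad H=1/g''.
\]
A wave at flow level $\lambda$ crosses the chain in time $G(\lambda)$. We fix $\Psi>0$ and assume throughout:
\begin{itemize}
\item[(H1)] Processors and queues are empty at $t=0$.
\item[(H2)] $g''>0$ on $[0,\mu]$, and $T>G(\mu)$.
\item[(H3)] $\alpha_1\ge0$ is integrable, $\alpha_2\ge0$ is Lipschitz with $\alpha_2(T)=0$, and $\psi$ is Lipschitz with values in $[0,\Psi]$.
\end{itemize}
For $g''>0$ it is enough that $g_j''>0$ for one processor; the others may be linear.

Controls are measurable functions $u:\R\to[0,\mu_1]$ vanishing for $t<0$, with $T.V.(u)\le C$. The variation is computed on $\R$, so the start-up jump is counted. The value $C=+\infty$ is allowed. We denote by $\U_C$ the set of those controls which take values in $[0,\mu]$. Nothing is lost by restricting to them.

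\begin{proposition}\label{prop:red}
Controls in $\U_C$ produce no queues. For every control $u$ there is $\bar u\in\U_C$ with the same outflow, and hence with $J(\bar u)=J_2(u)\le J(u)$.
\end{proposition}

\begin{proof}
On processor $j$ the flow $w=f_j(\rho_j)$ solves $\partial_xw+\partial_tg_j(w)=0$. By the Lax formula \cite{Lax}, the processor acts on cumulative flows by infimal convolution with
\[
\tau\mapsto\max_{0\le\lambda\le\mu_j}\{\lambda\tau-L_jg_j(\lambda)\}.
\]
The queue acts by infimal convolution with $\tau\mapsto\max_{0\le\lambda\le\mu_j}\lambda\tau$; see \cite{HFY}. The infimal convolution of these Legendre transforms is the transform of the sum \cite[Theorem 16.4]{Ro}. So the kernel of the whole chain is
\[
\beta_0(\tau)=\max_{0\le\lambda\le\mu}\{\lambda\tau-g(\lambda)\},
\]
and it does not change if one more queue of rate $\mu$ is placed at the entrance. Infimal convolution does not increase Lipschitz constants. Thus, if $u\le\mu$, all flows stay below $\mu$ and no queue forms.

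Let $\bar u$ be the flow leaving a queue of rate $\mu$ fed by $u$. It gives the same outflow as $u$. It equals $\min\{u,\mu\}$ a.e.\ where this queue is empty, and $\mu$ on each busy interval. Each busy interval contains a set of positive measure where $\min\{u,\mu\}=\mu$. Hence $T.V.(\bar u)\le T.V.(\min\{u,\mu\})\le C$. \qed
\end{proof}

From now on we study
\begin{equation}
J_*=\min_{u\in\U_C}J(u),
\label{eq:min}
\end{equation}
where $J=J_2$. Local minima are meant in $\U_C$, for the distance of $L^1(0,T)$.

\begin{remark}
If all processors are linear, a case excluded by (H2), then on $\U_C$ the outflow is a translate of the input and (\ref{eq:min}) is a convex problem.
\end{remark}

\section{The Lax formula and tangent vectors}
\label{sec:lax}

It is convenient to let controls leave $[0,\mu]$ slightly. Extend $g$ to a $C^3$ function on $\R$, with $g''$ between two positive constants, and fix $\delta_0>0$ such that $G(-\delta_0)>0$. Let $\W$ be the set of measurable $u:\R\to[-\delta_0,\mu+\delta_0]$ vanishing for $t<0$. Extend $\alpha_2$ and $\psi$ continuously by constants outside $[0,T]$, so that $\alpha_2=0$ after $T$. Put
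\[
\omega=G^{-1},\qquad t_0=G(0),\qquad \Phi(t,\lambda)=\alpha_2(t)(\lambda-\psi(t))^2,
\]
and note that $\omega'=H\circ\omega$. Constants $K$, $c>0$, and those implied by $O(\cdot)$, depend only on $g,\mu,T,\Psi$ and on the supremum and Lipschitz norms of $\alpha_2,\psi$. In particular they depend neither on $C$ nor on the control.

Let $\beta$ be the Legendre transform of $g$, so that $\beta'=\omega$. For $u\in\W$ set $U(s)=\int_0^su$ and
\begin{equation}
Y(t)=\min_{s\in\R}\{U(s)+\beta(t-s)\},\qquad y=Y',\qquad J(u)=\int_0^T\Phi(t,y)\,dt.
\label{eq:lax}
\end{equation}
On $\U_C$ this agrees with Section \ref{sec:mm}. Indeed, for both $\beta$ and $\beta_0$ the minimum may be restricted to $t-s\in G([0,\mu])$, where they coincide.

We recall the classical properties of (\ref{eq:lax}), see \cite{Lax,Da}. Every minimizer satisfies $\inf u\le\omega(t-s)\le\sup u$, and so $s<t$. Let $s_-(t)$ and $s_+(t)$ be the smallest and the largest minimizer. They are the left and right continuous versions of one nondecreasing function, and
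\[
y(t\pm)=\omega(t-s_\pm(t)),\qquad T.V.(y)\le T.V.(u).
\]
We take $y$ right continuous. The monotonicity of $s_\pm$ is the Oleinik inequality
\begin{equation}
G(y(t'))-G(y(t))\le t'-t\qquad\text{for }t<t'.
\label{eq:ol}
\end{equation}
If $u\in\U_C$, then $s_\pm(t)=t-t_0$ and $y(t)=0$ for $t\le t_0$.

The primitives of controls in $\U_C$ form a compact subset of $C([0,T])$. When they converge uniformly, the minimizers in (\ref{eq:lax}) converge for every $t\le T$ at which the limit has a unique one. So $U\mapsto y$ is continuous into $L^2(0,T)$, and the minimum (\ref{eq:min}) is attained.

Now introduce the monotone curve
\[
\Gamma=\{(s,t):\ s_-(t)\le s\le s_+(t)\}.
\]
We parametrize it by $s+t$. Then $s$, $t$ and $\lambda=\omega(t-s)$ are Lipschitz functions on $\Gamma$, and
\begin{equation}
d\lambda=H(\lambda)\,(dt-ds).
\label{eq:dl}
\end{equation}
For all but countably many $s$ there is a unique \emph{exit time} $X(s)$ with $(s,X(s))\in\Gamma$. The function $X$ is nondecreasing. It is constant on each nonempty interval $(s_-(t),s_+(t))$, which we call a \emph{shock interval}. Define
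\[
\hat u(s)=\omega(X(s)-s),\qquad E(s)=\int_{-\infty}^s(u-\hat u).
\]
The function $\hat u$ is the familiar backward solution, which produces the same outflow without forming shocks before the exit. The next lemma is a version of the known description of all data with a given final profile \cite{CP}.

\begin{lemma}\label{lem:E}
\begin{itemize}
\item[i)] For $u\in\W$ we have $E\ge0$, and $E=0$ outside the shock intervals.
\item[ii)] Let $Z$ be nondecreasing, with $Z(s)-s$ bounded. Let $F\ge0$ be Lipschitz and vanish wherever $Z$ is not locally constant. If $w(s)=\omega(Z(s)-s)+F'(s)$ belongs to $\W$, then its exit time is $Z$ a.e.
\end{itemize}
\end{lemma}

\begin{proof}
On $\Gamma$ we have $y(t)=\lambda$ almost everywhere with respect to $dt$. Hence $d[\beta(t-s)-Y(t)]=-\lambda\,ds$, and integration gives
\[
E(s)=U(s)+\beta(t-s)-Y(t)\qquad\text{for }(s,t)\in\Gamma .
\]
This proves i).

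For ii), let $W$ be the primitive of $w$, and let $t$ be a value which $Z$ does not take on an interval. The derivative of $s\mapsto W(s)+\beta(t-s)-F(s)$ has the sign of $Z(s)-t$. So this function has a unique minimum, at the point where $Z-t$ changes sign. There $F=0$. Since $F\ge0$, the same point is the unique minimizer in (\ref{eq:lax}). \qed
\end{proof}

By i), $u=\hat u$ a.e.\ outside the shock intervals, and $u-\hat u$ has zero integral on each of them.

\subsection{Variation of the cost along tangent vectors}

Define
\begin{equation}
\pi(t)=\alpha_2(t)\big(y(t-)+y(t+)-2\psi(t)\big),\qquad p(s)=\pi(X(s)).
\label{eq:p}
\end{equation}
Thus $p$ is the usual adjoint state, whose final datum at a shock is a divided difference of $\Phi$ \cite{Ul}. It vanishes for $s\ge T$ and is constant on shock intervals, so that
\begin{equation}
\int p\,(u-\hat u)\,ds=0.
\label{eq:pu}
\end{equation}
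For $u\in\U_C$ we also set
\begin{equation}
n(t)=-\int_{(t,+\infty)}\pi\,dy,\qquad m(s)=n(X(s))+p(s)\big(u(s)-y(X(s))\big).
\label{eq:nm}
\end{equation}
The integral defining $n$ is the analogue of the sum over outgoing discontinuities in the gradient formula of \cite{DMP13}.

\begin{definition}\label{def:pert}
An elementary perturbation $u_\eps$ of $u\in\U_C$, with first variation $\nabla J$, is one of the following.
\begin{description}
\item[a) Shift.] Let $\sigma$ be measurable and supported in $[0,T]$, with $|\sigma|\le1$. Put $\xi(s)=\int_0^s\sigma$ and $\phi(s)=s+\eps\xi(s)$. Then
\[
u_\eps=u\circ\phi^{-1},\qquad \nabla J=\int_0^Tm\sigma\,ds.
\]
\item[b) Splitting.] Let $\bar t\ge t_0$ and $\bar s=s_+(\bar t)$. Then
\[
u_\eps(s)=\left\{\begin{array}{ll}u(s),&s<\bar s,\\ y(\bar t),&\bar s\le s<\bar s+\eps,\\ u(s-\eps),\ &s\ge\bar s+\eps,\end{array}\right.
\qquad\nabla J=n(\bar t).
\]
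\item[c) Level change.] Let $w\in\U_C$. Then
\[
u_\eps=u+\eps(w-u),\qquad \nabla J=\int_0^Tp\,(w-u)\,ds.
\]
\end{description}
\end{definition}

For a piecewise constant control, a) moves each discontinuity point $\tau_k$ by $\eps\xi(\tau_k)$, which is the tangent vector of \cite{DMP13}. At an upward jump, b) delays the upper part of the jump, together with everything after it, and leaves the lower part in place. Finally, c) is a step of Frank--Wolfe type \cite{FW}.

All three keep the control in $\U_C$ for $0<\eps<1$. For b), note that when $u$ has bounded variation the minimality of $\bar s$ gives $u(\bar s-)\le y(\bar t)\le u(\bar s+)$, so the variation is unchanged. In all cases $u_\eps\to u$ in $L^1(0,T)$, and the primitive changes by $O(\eps)$ on $[0,T]$. Piecewise constant controls remain so, provided $w$ is piecewise constant.

Let $M$ be the Lipschitz function on $\Gamma$ which vanishes for $t\ge T$ and satisfies
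\begin{equation}
dM=\pi(t)\,d\lambda=\pi H(\lambda)\,(dt-ds).
\label{eq:dM}
\end{equation}
The projection on the $t$ axis sends the measure $d\lambda$ to $dy$. Hence $M=n(t)$ at $(s_+(t),t)$, and $M=n(t)+\pi(t)(\lambda-y(t))$ on the horizontal segment at height $t$. In particular,
\begin{equation}
M\text{ lies between }n(t-)\text{ and }n(t),\qquad m(s)=M(s,X(s))+p\,(u-\hat u).
\label{eq:Mm}
\end{equation}

The cost need not be differentiable. A descent method, however, only needs an expansion from above, and this holds uniformly in the control. We begin with ordinary variations.

\begin{lemma}\label{lem:up}
Let $u,w\in\W$, and let $p$ be the adjoint state of $u$. Then
\[
J(w)\le J(u)+\int_0^Tp\,(w-u)\,ds+K\|w-u\|^2_{L^2(0,T)}.
\]
\end{lemma}

\begin{proof}
Setting $u=w=0$ after $T$ changes neither side. Then $X_u(s)=X_w(s)=s+t_0$ for large $|s|$, and all integrands below have compact support. Put
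\[
v=w-u,\qquad \hat v=\hat w-\hat u,\qquad \Delta=X_w-X_u,
\]
and let $\|\cdot\|$ be the norm of $L^2(\R)$.

\emph{Step 1.} By Lemma \ref{lem:E} i), for every nondecreasing $Z$,
\begin{equation}
\int(u-\hat u)Z\,ds=-\int E\,dZ\le0,\qquad \int(u-\hat u)X_u\,ds=0,
\label{eq:vi}
\end{equation}
and likewise for $w$. Hence $R\doteq-\int(w-\hat w)X_u\,ds\ge0$ and
\[
\int(v-\hat v)\Delta\,ds=R-\int(u-\hat u)X_w\,ds\ge R.
\]
Since $\hat v\Delta\ge c\Delta^2$, we get $c\|\Delta\|^2+R\le\|v\|\,\|\Delta\|$. Therefore
\begin{equation}
\|\Delta\|^2+R\le K\|v\|^2.
\label{eq:DR}
\end{equation}

\emph{Step 2.} Let $\Theta(s,t)=-\partial_s[\Phi(t,\omega(t-s))]$, which is Lipschitz on the strip containing the two curves. Integrating it over the region between them in both orders, we find
\[
J(w)-J(u)=\int\!\!\int_{X_u(s)}^{X_w(s)}\Theta\,dt\,ds\le\int\Theta(s,X_u(s))\,\Delta\,ds+K\|\Delta\|^2.
\]
Outside the shock intervals of $u$ we have $\Theta(s,X_u)=pH(\hat u)$ a.e. On the shock interval with exit time $t$,
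\[
\Theta(s,t)-pH(\hat u)=\alpha_2(t)\big(2\hat u-y(t-)-y(t+)\big)H(\hat u).
\]
There $\hat u'=-H(\hat u)$, so this function has zero integral, and it is first nonnegative and then nonpositive. Moreover $\Delta$ is nondecreasing there. The integral of their product is thus nonpositive. Since $\hat v=H(\hat u)\Delta+O(\Delta^2)$, we obtain
\begin{equation}
J(w)-J(u)\le\int p\,\hat v\,ds+K\|\Delta\|^2.
\label{eq:st2}
\end{equation}

\emph{Step 3.} By (\ref{eq:ol}) and (H3), $Kt-\pi(t)$ is nondecreasing for a suitable $K$. So is $KX_u-p$. Using (\ref{eq:pu}), and (\ref{eq:vi}) for $w$,
\[
\int p\,(\hat v-v)\,ds=-\int p\,(w-\hat w)\,ds=\int(w-\hat w)(KX_u-p)\,ds+KR\le KR.
\]
Together with (\ref{eq:DR}) and (\ref{eq:st2}), this proves the lemma. \qed
\end{proof}

A shift of size $\eps$ of a discontinuity has squared $L^2$ norm of order $\eps$, so Lemma \ref{lem:up} cannot be applied to it directly. We compare it first with a control having the same exit times as $u$.

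\begin{proposition}\label{prop:desc}
There are $K,\eps_0>0$ such that, for every $u\in\U_C$, every elementary perturbation and $0<\eps\le\eps_0$,
\begin{equation}
J(u_\eps)\le J(u)+\eps\nabla J+K\eps^2.
\label{eq:desc}
\end{equation}
\end{proposition}

\begin{proof}
Case c) follows from Lemma \ref{lem:up}.

In case a), put $Z=X\circ\phi^{-1}$, $F=E\circ\phi^{-1}$ and $u^\circ(s)=\omega(Z(s)-s)+F'(s)$. Explicitly,
\[
u^\circ(\phi(s))=\omega\big(X(s)-s-\eps\xi(s)\big)+\frac{u(s)-\hat u(s)}{1+\eps\sigma(s)}.
\]
So $u^\circ=0$ for $s<0$ and, uniformly in $s$,
\begin{equation}
(u_\eps-u^\circ)\circ\phi=\eps\big[H(\hat u)\xi+(u-\hat u)\sigma\big]+O(\eps^2).
\label{eq:diff}
\end{equation}
For small $\eps$ we thus have $u^\circ\in\W$. By Lemma \ref{lem:E} ii) its exit time is $Z$, and its extreme minimizers are $\phi(s_\pm(t))$. Consequently
\[
y^\circ(t\pm)=y(t\pm)-\eps H(y(t\pm))\,\xi(s_\pm(t))+O(\eps^2),\qquad p^\circ\circ\phi=p+O(\eps),
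\]
and $J(u^\circ)=J(u)-\eps\int_\Gamma\pi H\xi\,dt+O(\eps^2)$. Apply Lemma \ref{lem:up} to $u^\circ$ and $u_\eps$, and use (\ref{eq:diff}). This gives (\ref{eq:desc}), with the coefficient of $\eps$ equal to
\begin{align*}
-\int_\Gamma\xi\,\pi H\,(dt-ds)+\int p\,(u-\hat u)\sigma\,ds
&=-\int_\Gamma\xi\,dM+\int p\,(u-\hat u)\sigma\,ds\\
&=\int_0^Tm\sigma\,ds.
\end{align*}
In the last step we integrated by parts and used (\ref{eq:Mm}).

In case b), let $Z(s)$ equal $X(s)$, $\bar t+s-\bar s$ and $X(s-\eps)+\eps$ on the three intervals defining $u_\eps$. Let $F(s)$ equal $E(s)$, $0$ and $E(s-\eps)$ there. Since $E(\bar s)=0$, Lemma \ref{lem:E} ii) applies. The new outflow is therefore $y(t)$ before $\bar t$, $y(\bar t)$ on $(\bar t,\bar t+\eps)$, and $y(t-\eps)$ afterwards. By the Fubini theorem,
\[
J(u_\eps)-J(u)=-\int_{\Gamma\cap\{t>\bar t\}}\Big(\int_t^{t+\eps}\partial_\lambda\Phi(t',\lambda)\,dt'\Big)d\lambda=\eps\,n(\bar t)+O(\eps^2).
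\]
For the last equality, note that by (\ref{eq:dl}) the variation of $\lambda$ on $\Gamma\cap\{t\le T\}$ is at most $2T\max H$. Also, $\partial_\lambda\Phi\,d\lambda$ and $\pi\,d\lambda$ have the same integral on each horizontal segment and coincide elsewhere. \qed
\end{proof}

\section{The steepest descent algorithm}
\label{sec:sd}

The best rates of decrease offered by the three perturbations are
\[
D_1(u)=\int_0^T|m|\,ds,\qquad D_2(u)=\sup_{t\ge t_0}\,(-n(t)),
\]
\[
D_3(u)=\sup_{w\in\U_C}\int_0^Tp\,(u-w)\,ds.
\]
They are nonnegative and bounded by $K$. The first is achieved by $\sigma=-\mathrm{sgn}\,m$. The second requires a search in one variable. The third is a linear problem, in which $w$ may be restricted to piecewise constant functions by density.

\begin{definition}
The slope of $J$ at $u$ is $D(u)=\max\{D_1(u),D_2(u),D_3(u)\}$. A control is critical if $D(u)=0$.
\end{definition}

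By Proposition \ref{prop:desc}, every local minimum is critical.

Fix $h>0$ and a piecewise constant $u_0\in\U_C$. Given $u_\theta$, the algorithm proceeds as follows.
\begin{itemize}
\item Compute $y$ and $X$ from (\ref{eq:lax}), and then $p,n,m$ from (\ref{eq:p}) and (\ref{eq:nm}).
\item If $D(u_\theta)=0$, set $u_{\theta+1}=u_\theta$. Otherwise choose an elementary perturbation with $\nabla J\le-D(u_\theta)/2$, taking $w$ piecewise constant in case c).
\item Let $u_{\theta+1}$ be this perturbation with $\eps=h|\nabla J|$.
\end{itemize}
All iterates are piecewise constant and belong to $\U_C$, so no projection is needed. By (\ref{eq:desc}) there is $h_0>0$, depending on the same data as $K$, such that
\begin{equation}
J(u_{\theta+1})\le J(u_\theta)-\frac h8\,D(u_\theta)^2\qquad\text{for }0<h\le h_0.
\label{eq:dec}
\end{equation}

\begin{remark}
For a piecewise constant control, (\ref{eq:lax}) is a minimum of finitely many explicit functions of $t$, so no mesh is involved. We do not analyse here an Upwind--Euler version of the algorithm.
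\end{remark}

\section{Convergence and error estimates}
\label{sec:c}

We now compare an arbitrary $u\in\U_C$ with an optimal control, whose outflow we call $z$. Let $\Gamma_0$ be the arc of the curve of $u$ from $(0,t_0)$ to $(s_+(T),T)$. We regard $z=z(t)$ as a function on $\Gamma_0$. From (\ref{eq:Mm}) and (\ref{eq:pu}),
\begin{equation}
M\ge-D_2(u)\ \text{ on }\Gamma_0,\qquad \int_{\Gamma_0}M\,ds=\int_0^Tm\,ds\le D_1(u).
\label{eq:MD}
\end{equation}
Since $X$ is monotone and $T.V.(z)\le C$, the function $z\circ X$ belongs to $\U_C$. Hence, by (\ref{eq:pu}) again,
\begin{equation}
\int_{\Gamma_0}\pi\,(\lambda-z)\,ds=\int_0^Tp\,(u-z\circ X)\,ds\le D_3(u).
\label{eq:D3}
\end{equation}

The changes of variable we need are generated by continuous nonincreasing functions $Q$ on $[0,\mu]$. Given $Q$, define
\begin{equation}
N(\lambda)=\exp\int_0^\lambda\frac QH,\qquad \chi(\lambda)=\int_0^\lambda\frac NH,\qquad
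V(\lambda,z)=\frac{\chi(z)-\chi(\lambda)}{\chi'(\lambda)}.
\label{eq:chi}
\end{equation}
We also put $V_0(\lambda,z)=z-\lambda$. In the next two statements $K$ may depend on $Q$, which will later be chosen in terms of $g$ and $\mu$.

\begin{lemma}\label{lem:key}
Let $\zeta=-V(\lambda,z)/H(\lambda)$. Then $\int_{\Gamma_0}\zeta\,dM\le K\,D(u)$.
\end{lemma}

\begin{proof}
Since $N'=Q\chi'$ and $Q$ is nonincreasing,
\begin{equation}
N(z)\le N(\lambda)+Q(\lambda)\big(\chi(z)-\chi(\lambda)\big)\qquad\text{for }\lambda,z\in[0,\mu].
\label{eq:N}
\end{equation}
Write $\zeta=(\chi(\lambda)-\chi(z))/N(\lambda)$ and substitute $\lambda=\omega(t-s)$, $z=\omega(t-s')$. We obtain a $C^1$ function of $(s,s',t)$ on the convex set where $t-s$ and $t-s'$ lie in $G([0,\mu])$. Its derivatives are
\[
\partial_s\zeta=Q(\lambda)\zeta-1,\qquad \partial_{s'}\zeta=\frac{N(z)}{N(\lambda)},\qquad
\partial_t\zeta=1-Q(\lambda)\zeta-\frac{N(z)}{N(\lambda)}.
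\]
The first is bounded in absolute value by a constant $\Lambda$, the second is positive, and the third is nonnegative by (\ref{eq:N}).

Along $\Gamma_0$, the variable $s'$ is the largest minimizer at time $t$ for the optimal control. So $s,s',t$ are all nondecreasing. Integrating along segments of the convex domain, we see that $\zeta+\Lambda s$ is nondecreasing on $\Gamma_0$. Now $\zeta$ vanishes at the initial point and $M$ at the final one. By (\ref{eq:MD}),
\begin{align*}
\int_{\Gamma_0}\zeta\,dM&=-\int_{\Gamma_0}M\,d(\zeta+\Lambda s)+\Lambda\int_{\Gamma_0}M\,ds\\
&\le(\max|\zeta|+\Lambda T)\,D_2(u)+\Lambda D_1(u),
\end{align*}
as claimed. \qed
\end{proof}

The bound on the total variation is in general not convex in the variable $\chi$. For this reason, in part ii) below we use $V$ only where $M$ is large, and $V_0$ elsewhere.

\begin{proposition}\label{prop:vi}
\begin{itemize}
\item[i)] If $C=+\infty$, or if $V=V_0$, then
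\[
-\int_0^T\pi\,V(y,z)\,dt\le K\,D(u).
\]
\item[ii)] For every $C$ and $\eta>0$ there is a measurable function $V_\eta(t)$, equal at each time to $V(y,z)$ or to $V_0(y,z)$, such that
\[
-\int_0^T\pi\,V_\eta\,dt\le K\Big(\eta+D(u)+\frac{D(u)}\eta\Big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Before $t_0$ we have $y=z=0$, so all integrals may be taken on $\Gamma_0$. By (\ref{eq:dM}),
\[
-\int\pi V\,dt=\int\zeta\,dM-\int\pi V\,ds.
\]
Lemma \ref{lem:key} bounds the first term. If $V=V_0$, (\ref{eq:D3}) bounds the second. If $C=+\infty$, take $c=\min\chi'/\max\chi'$. Then $w=\hat u+cV(\hat u,z\circ X)$ lies between $\hat u$ and $z\circ X$, and so belongs to $\U_\infty$. By (\ref{eq:pu}), the second term is $c^{-1}\int p\,(u-w)\,ds\le D_3(u)/c$. This proves i).

For ii), let $V_\eta=V$ where $M>\eta$ and $V_\eta=V_0$ where $M\le\eta$. With $\zeta_0=-V_0/H$, (\ref{eq:dM}) gives
\begin{align*}
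-\int\pi V_\eta\,dt={}&\int\zeta\,dM-\int\pi V_0\,ds\\
&+\int(\zeta_0-\zeta)\,d\min\{M,\eta\}-\int_{\{M>\eta\}}\pi\,(V-V_0)\,ds.
\end{align*}
The first two terms are at most $KD(u)$, as before.

The variations of $\lambda$ and $z$ on $\Gamma_0$ are at most $2T\max H$. So $\zeta_0-\zeta$ has variation at most $K$. By (\ref{eq:MD}), $|\min\{M,\eta\}|\le\eta+D_2(u)$. An integration by parts bounds the third term by $K(\eta+D_2(u))$.

Finally, again by (\ref{eq:MD}),
\[
\int_{\{M>\eta\}}ds\le\frac1\eta\int\big(M+D_2(u)\big)\,ds\le\frac{D_1(u)+TD_2(u)}\eta ,
\]
which bounds the fourth term by $KD(u)/\eta$. \qed
\end{proof}

We can now estimate the cost by the slope. Set
\begin{equation}
\kappa=\frac{\max_{[0,\mu]}g''}{\min_{[0,\mu]}g''},\qquad
\gamma=\left\{\begin{array}{ll}1&\text{if (\ref{eq:cond}) holds},\\[2pt] \frac14(\kappa+\kappa^{-1})^2\ &\text{otherwise}.\end{array}\right.
\label{eq:gamma}
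\end{equation}
Observe that a concave $H$ satisfies (\ref{eq:cond}) for every $\Psi$.

\begin{theorem}\label{th:gap}
Assume (H1)--(H3). Every $u\in\U_C$ satisfies
\begin{equation}
J(u)\le\gamma J_*+K\sqrt{D(u)}.
\label{eq:gap}
\end{equation}
If $C=+\infty$ or $H$ is concave, then $J(u)\le\gamma J_*+K\,D(u)$.
\end{theorem}

\begin{proof}
Suppose first that (\ref{eq:cond}) holds. Define $Q(0)=\max H'$ and
\[
Q(b)=\min\Big\{\max H',\ \inf_{0<a\le b}\Big(H'(a)+\frac{H(a)}a\Big)\Big\},\qquad 0<b\le\mu.
\]
This function is nonincreasing. It is continuous, because $H(a)/a\to+\infty$ as $a\to0$. We claim that
\begin{equation}
(\lambda-r)\big(Q(\lambda)-H'(\lambda)\big)\le H(\lambda)\qquad\text{for }\lambda\in[0,\mu],\ r\in[0,\Psi].
\label{eq:Q}
\end{equation}
For $r\le\lambda$ this follows from $\lambda(Q-H')\le H$, which holds by definition. For $r>\lambda$ it follows from $Q\ge H'-H/(\Psi-\lambda)$, which is (\ref{eq:cond}), extended to the endpoints by continuity. If $H$ is concave we take instead $Q=H'$. Then (\ref{eq:Q}) is trivial, $\chi$ is linear and $V=V_0$.

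Since $\chi''/\chi'=(Q-H')/H$, inequality (\ref{eq:Q}) says that $(\lambda-r)/\chi'(\lambda)$ is nondecreasing in $\lambda$. In other words, $(\lambda-r)^2$ is a convex function of $\chi(\lambda)$. Taking $r=\psi(t)$, we get for a.e.\ $t$
\[
\Phi(t,y)-\Phi(t,z)\le-\pi\,V(y,z).
\]
The same inequality holds with $V_0$, by ordinary convexity, and hence with $V_\eta$. Integrate it and apply Proposition \ref{prop:vi}. In case ii), minimize over $\eta>0$ and recall that $D(u)\le K$. This gives both statements with $\gamma=1$.

If (\ref{eq:cond}) fails, take $Q=0$, so that $\chi'=g''$. Then both $V$ and $V_0$ have the form $\ell\,(z-y)$ with $\kappa^{-1}\le\ell\le\kappa$. Put $e=y-\psi$, $e_*=z-\psi$ and $\bar\kappa=\kappa+\kappa^{-1}$. The quadratic form
\[
\frac{\bar\kappa^2}4e_*^2-\bar\kappa\ell\,ee_*+(\bar\kappa\ell-1)e^2
\]
has discriminant $\bar\kappa^2(\ell-\kappa)(\ell-\kappa^{-1})\le0$, so it is nonnegative. That is, $e^2\le\gamma e_*^2+\bar\kappa\ell\,e(e-e_*)$. Multiplying by $\alpha_2$,
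\[
\Phi(t,y)\le\gamma\,\Phi(t,z)-\frac{\bar\kappa}2\,\pi\,\ell\,(z-y),
\]
and Proposition \ref{prop:vi} applies as before. \qed
\end{proof}

\begin{theorem}\label{th:rate}
Assume (H1)--(H3) and $0<h\le h_0$. For every piecewise constant $u_0\in\U_C$ and every $\theta\ge1$, the steepest descent satisfies
\[
J(u_\theta)\le\gamma J_*+K\,(h\theta)^{-1/3}.
\]
If $C=+\infty$ or $H$ is concave, then $J(u_\theta)\le\gamma J_*+K\,(h\theta)^{-1}$.

In particular $J(u_\theta)\to J_*$ if (\ref{eq:cond}) holds, and also if $J_*=0$. In these cases, when $C<+\infty$, the iterates are precompact in $L^1(0,T)$ and all their limit points are optimal.
\end{theorem}

\begin{proof}
Let $e_\theta=J(u_\theta)-\gamma J_*$, which is nonincreasing. Put $k=1$ if $C=+\infty$ or $H$ is concave, and $k=3$ otherwise. As long as $e_{\theta+1}>0$, Theorem \ref{th:gap} and (\ref{eq:dec}) give $e_\theta-e_{\theta+1}\ge ch\,e_\theta^{k+1}$. By the convexity of $x\mapsto x^{-k}$,
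\[
e_{\theta+1}^{-k}\ge e_\theta^{-k}+k\,e_\theta^{-k-1}(e_\theta-e_{\theta+1})\ge e_\theta^{-k}+kch.
\]
Hence $e_\theta\le(kch\theta)^{-1/k}$. The last statement follows from the Helly theorem and the continuity of $J$. \qed
\end{proof}

Our main result shows that (\ref{eq:cond}) cannot be weakened.

\begin{theorem}\label{th:main}
Assume (H1), (H2), and fix $\Psi>0$ and $C\in[\mu,+\infty]$. The following are equivalent.
\begin{itemize}
\item[i)] Condition (\ref{eq:cond}) holds.
\item[ii)] For all data satisfying (H3), every critical control is optimal.
\item[iii)] For all data satisfying (H3), every local minimum of $J$ in $\U_C$ is global.
\item[iv)] For all data satisfying (H3) and all sufficiently small $h$, every sequence generated by the steepest descent satisfies $J(u_\theta)\to J_*$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorems \ref{th:gap} and \ref{th:rate}, i) implies ii) and iv). Local minima are critical, so ii) implies iii). Suppose now that (\ref{eq:cond}) fails for some $a<b$. We construct data for which both iii) and iv) fail.

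\emph{Step 1: a single jump.} Choose $\tau_0>0$ with $\tau_0+G(\mu)<T$, and put $t_1=\tau_0+G(a)$, $t_2=\tau_0+G(b)$. For $\tau>0$, the control $u^\tau=\mu\mathbf 1_{[\tau,+\infty)}$ belongs to $\U_C$. For $\tau$ close to $\tau_0$, its outflow near $t_1$ and $t_2$ is $\omega(t-\tau)$. Define
\[
F(\tau)=c_1\,\omega(t_1-\tau)^2+c_2\big(\Psi-\omega(t_2-\tau)\big)^2,
\]
where $c_1=1/(aH(a))$ and $c_2=1/((\Psi-b)H(b))$. Then $F'(\tau_0)=0$ and
\[
\tfrac12F''(\tau_0)=\frac{H(a)}a+H'(a)+\frac{H(b)}{\Psi-b}-H'(b)<0.
\]
Fix $\tau_-<\tau_0<\tau_+$ close to $\tau_0$, so that $F(\tau_\pm)<F(\tau_0)$.

\emph{Step 2: a barrier.} For small $\delta>0$, let $\varphi_i\ge0$ be Lipschitz, with integral one and support in $[t_i-\delta,t_i+\delta]$, $i=1,2$. Let $\psi$ satisfy (H3), and equal $0$ on the first interval and $\Psi$ on the second. For a parameter $r$ close to $c_1$, take $\alpha_2=r\varphi_1+c_2\varphi_2$. The cost is
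\[
J^r=rA+c_2B,\qquad A(u)=\int\varphi_1y^2\,dt,\qquad B(u)=\int\varphi_2(\Psi-y)^2\,dt.
\]
Let $u\in\U_C$ be any control with $A(u)=a^2$. Then $y\le a$ at some point of the first interval. By (\ref{eq:ol}), $G(y)\le G(b)+2\delta$ on the second one. Since $b<\Psi$, it follows that $J^{c_1}(u)\ge F(\tau_0)-o(1)$ as $\delta\to0$, uniformly in $u$. On the other hand,
\[
J^{c_1}(u^{\tau_\pm})\to F(\tau_\pm),\qquad A(u^{\tau_\pm})\to\omega(t_1-\tau_\pm)^2 .
\]
So we may fix $\delta$ such that $A(u^{\tau_+})<a^2<A(u^{\tau_-})$ and, for all $r$ near $c_1$,
\begin{equation}
\max_\pm J^r(u^{\tau_\pm})<\inf\{J^r(u):\ u\in\U_C,\ A(u)=a^2\}.
\label{eq:bar}
\end{equation}

\emph{Step 3: two local minima.} Let $v_1(r)$ and $v_2(r)$ be the minima of $J^r$ on $\{A\le a^2\}$ and on $\{A\ge a^2\}$. They are attained, by the compactness and continuity noted in Section \ref{sec:lax}. By (\ref{eq:bar}) the minimizers satisfy $A\ne a^2$, so they are local minima in $\U_C$. If $v_1(c_1)\ne v_2(c_1)$, take $r=c_1$. Otherwise take $r$ slightly larger than $c_1$; then
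\[
v_1(r)<v_1(c_1)+(r-c_1)a^2=v_2(c_1)+(r-c_1)a^2\le v_2(r).
\]
In both cases one of the two local minima is not global, and iii) fails.

\emph{Step 4: the descent is trapped.} By (\ref{eq:bar}) and compactness, $|A-a^2|$ has a positive lower bound on the set where $J^r\le\max_\pm J^r(u^{\tau_\pm})$. By (\ref{eq:dec}), a descent starting from $u^{\tau_-}$ or $u^{\tau_+}$ stays in this set. One step changes the primitive by $O(h)$ on $[0,T]$, and $A$ is a uniformly continuous function of the primitive. So, for all small $h$, the sign of $A-a^2$ never changes. Starting on the side with the larger minimum, we get $J(u_\theta)\ge\max\{v_1(r),v_2(r)\}>J_*$ for every $\theta$. Thus iv) fails. \qed
\end{proof}

\begin{remark}
Concavity of $H$ makes the constraint $y'\le H(y)$ convex. It is a one-dimensional relative of the cross-curvature condition by which Figalli, Kim and McCann \cite{FKM} characterize the convexity of a set of generalized convex functions. Condition (\ref{eq:cond}) is strictly weaker. Local minima can all be global even though the attainable outflows do not form a convex set.
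\end{remark}

\section{Examples}
\label{sec:ex}

We first test the criterion on three standard fluxes, normalized so that their supremum is one. Consider a chain with one such processor and any number of linear ones. Let the bottleneck capacity be $\mu<1$, and let $\Psi=\mu$. Up to a constant factor, which does not affect (\ref{eq:cond}), we have $H(\lambda)=(1-\lambda)^k$, with $k$ given in Table \ref{tab}. In none of these cases is $H$ concave.

Writing $b=\mu-(1-\mu)x$, condition (\ref{eq:cond}) becomes
\[
(1-a)^{k-1}\Big(k+1-\frac1a\Big)\le(1-\mu)^{k-1}(1+x)^{k-1}\Big(k+1+\frac1x\Big).
\]
Let $A_k$ be the maximum of the left side for $0<a<1$. Let $(1-\mu)^{k-1}B_k$ be the minimum of the right side for $x>0$. They are attained at the positive roots of
\[
(k^2-1)a^2-(k-2)a-1=0,\qquad (k^2-1)x^2+(k-2)x-1=0.
\]
So (\ref{eq:cond}) holds for $\mu\le\mu_*=1-(A_k/B_k)^{1/(k-1)}$. In the three cases the extremal points satisfy $a<b$ at $\mu=\mu_*$, and $b$ increases with $\mu$. Hence (\ref{eq:cond}) fails for every $\mu>\mu_*$. For $k=2$ one finds $A_2=4-2\sqrt3$ and $B_2=4+2\sqrt3$.

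\begin{table}[h]
\caption{The largest bottleneck capacity $\mu_*$ for which (\ref{eq:cond}) holds with $\Psi=\mu$, and the extremal points at $\mu=\mu_*$. Decimals are rounded.}
\label{tab}
\begin{tabular}{lllll}
\hline\noalign{\smallskip}
$f(\rho)$ & $k$ & $\mu_*$ & $a$ & $b$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$\rho(2-\rho)$ & $3/2$ & $0.986$ & $0.717$ & $0.970$\\
$1-e^{-\rho}$ & $2$ & $4\sqrt3-6\simeq0.928$ & $0.577$ & $0.887$\\
$\rho/(1+\rho)$ & $3$ & $0.790$ & $0.422$ & $0.728$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

For these chains, local minima which are not global can appear only when the bottleneck lets the nonlinear processor work close to saturation.

Next, let $g$ be quadratic. Then $H$ is constant, and Theorem \ref{th:rate} gives convergence to the optimal cost with error $O(1/\theta)$, for every $C$ and $\Psi$. Formula (\ref{eq:lax}) also gives the solution at a fixed time of a Cauchy problem with flux $g$ and initial datum $u$. After a Galilean change of frame, the result therefore applies to the inverse design problem for the Burgers equation \cite{CPZ}, when the data take values in $[0,\mu]$ and vanish on a half-line, and the weight and target satisfy (H3).

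Finally, neither level changes nor perturbations in time suffice on their own. The control $u=0$ has $D_1=D_2=0$ for every demand. In the other direction, let $C,\Psi\ge\mu$ and $\alpha_2>0$ on $[0,T)$, and take $u=\mu\mathbf 1_{[\tau,+\infty)}$ with $0<\tau<T-G(\mu)$. Let $\psi\ge y$ differ from the outflow $y$, but only inside the rarefaction interval $(\tau+G(0),\tau+G(\mu))$. Then $p=0$ a.e., so a method using only the adjoint state does not move. However, on $(0,\tau)$,
\[
m=2\int\alpha_2\,(\psi-y)\,dy>0,
\]
and by Proposition \ref{prop:desc} starting production earlier reduces the cost.

\end{document}
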